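# Finding a Local Minimax Point of a Sparse, Well-Conditioned Robust Least Squares Problem Is PLS-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the model $\min_x\max_{\|y\|_\infty\le\delta}\|F(x)-Cy\|^2$ of Chen and Kelley, where $\delta>0$ and $C\in\mathbb R^{m\times r}$ has nonzero orthogonal columns. For $F(x)=Ax-b$ with rational data, their formula for the inner maximum gives a global minimax point in polynomial time. We prove that a local minimax point exists exactly when no column of $C$ lies in the range of $A$, and that computing one exactly is PLS-complete. Hardness holds for $C=I$, $b=0$, $\delta=1$ and matrices $A$ with entries $0,\pm1$, a bounded number of nonzeros in each row and column, and bounded condition number. For $C=I$, at most $m/(4(1-h))$ sign changes find a local minimax point if the largest leverage score $h$ is below one. The dependence on $1/(1-h)$ cannot be made polylogarithmic unless $\mathrm{PLS}=\mathrm{FP}$. For smooth nonlinear $F$, we deduce from a recent query lower bound that deterministic methods need $2^{r^{\Omega(1)}}$ evaluations to satisfy the first order conditions to inverse polynomial accuracy.

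*Keywords:* min-max optimization; robust least squares; local minimax points; convex quadratic maximization; complexity.

## 1. Introduction

Given a continuous residual $F:\mathbb R^n\to\mathbb R^m$, a matrix $C\in\mathbb R^{m\times r}$ and a noise level $\delta>0$, the robust least squares problem is

$$\min_x\max_{y\in\Omega} f(x,y):=\|F(x)-Cy\|^2,\qquad \Omega=[-\delta,\delta]^r, \tag{1.1}$$

where $\|\cdot\|$ is the Euclidean norm. Chen & Kelley (2024) showed that if the columns of $C$ are nonzero and orthogonal, then

$$\varphi(x):=\max_{y\in\Omega}f(x,y)=\|F(x)\|^2+2\delta\|C^\top F(x)\|_1+\delta^2\|C\|_F^2. \tag{1.2}$$

By smoothing $\varphi$, they find an $\epsilon$ minimax critical point in $O(\epsilon^{-2}+\delta^2r\epsilon^{-3})$ evaluations of $F$ and $F'$. Such a point consists of an approximate critical point of $\varphi$ and a worst-case $y$. For $F(x)=Ax-b$, minimizing (1.2) is a convex quadratic program. A global minimax point can then be computed exactly in polynomial time (Kozlov et al., 1980).

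The usual targets in nonconvex-nonconcave min-max optimization are local minimax points and first order stationary points (Jin et al., 2020). Chen and Kelley set these aside because of an example, with $C=I$ and $A$ square and nonsingular, that has no local minimax point. We ask whether their tractability results extend to the usual targets when these exist. Our answer has three parts, all for $C$ with nonzero orthogonal columns.

- For $F(x)=Ax-b$, a local minimax point exists if and only if no column of $C$ lies in the range of $A$. We bound the work needed to find one in terms of the distances from the columns to that range (Theorem 2.2).
- Computing such a point is PLS-complete, even if $C=I$, $b=0$, $\delta=1$ and $A$ is a sparse, well-conditioned matrix with entries $0,\pm1$ (Theorem 4.1). This is the main result. In these instances $x=0$ is the global robust solution, and the input contains no large numbers.
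- For smooth nonlinear $F$, no deterministic method finds an $\epsilon$ stationary point with a number of evaluations polynomial in the dimensions and $1/\epsilon$ (Theorem 5.1). This follows by a short reduction from Bernasconi et al. (2026).

The closest earlier result is the PLS-completeness of binary quadratic optimization with the single-flip neighborhood (Schäffer & Yannakakis, 1991). Subsection 1.2 explains why it does not cover our problem. For indefinite quadratic programs, finding a local minimizer over a polytope is NP-hard (Ahmadi & Zhang, 2022), and finding a KKT point over a box is CLS-complete (Fearnley et al., 2024). Deligkas et al. (2026) study KKT points for polynomially bounded coefficients, and Kontogiannis et al. (2026) prove PLS-completeness for second order stationary points of smooth constrained problems. Zhou & Chen (2025) treat (1.1) for nonorthogonal $C$, where the inner maximization can already be hard. In our instances that maximization is trivial.

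### 1.1 Solution concepts and complexity classes

A pair $(x^*,y^*)$ is a **global minimax point** of (1.1) if $x^*$ minimizes $\varphi$ and $y^*$ maximizes $f(x^*,\cdot)$ on $\Omega$.

A pair $(x^*,y^*)\in\mathbb R^n\times\Omega$ is a **local minimax point** if there is a function $\tau\ge0$, with $\tau(\rho)\to0$ as $\rho\to0$, such that

$$f(x^*,y)\le f(x^*,y^*)\le\max_{y'\in\Omega,\ \|y'-y^*\|\le\tau(\rho)}f(x,y') \tag{1.3}$$

for all small $\rho>0$ and all $(x,y)\in\mathbb R^n\times\Omega$ with $\|x-x^*\|\le\rho$ and $\|y-y^*\|\le\rho$.

For differentiable $F$, a pair $(x,y)\in\mathbb R^n\times\Omega$ is an **$\epsilon$ stationary point** if

$$\|F'(x)^\top(F(x)-Cy)\|\le\epsilon,\qquad \big\|y-\mathrm{Proj}_\Omega\big(y-C^\top(F(x)-Cy)\big)\big\|\le\epsilon. \tag{1.4}$$

The problem **LocalOpt** has as input Boolean circuits computing $S:\{0,1\}^p\to\{0,1\}^p$ and $\mathrm{val}:\{0,1\}^p\to\mathbb Z_{\ge0}$. It asks for a word $u$ with $\mathrm{val}(S(u))\le \mathrm{val}(u)$. The class **PLS** consists of the total search problems that reduce to LocalOpt in polynomial time (Johnson et al., 1988; Fearnley et al., 2022). Such a problem is **PLS-complete** if LocalOpt also reduces to it. It then has no polynomial-time algorithm unless every problem in PLS has one, that is, unless $\mathrm{PLS}=\mathrm{FP}$.

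### 1.2 Example

Let $F(x)=Ax$, $C=I$ and $\delta=1$, and let $P$ be the orthogonal projector onto $\ker A^\top$. By Theorem 2.2 below, local minimax points correspond to sign vectors whose least squares residuals have the same signs:

$$y\in\{-1,1\}^m,\qquad y_i(Py)_i>0,\quad i=1,\dots,m. \tag{1.5}$$

If $A$ is square and nonsingular, then $P=0$ and there is no such vector. This recovers the example of Chen and Kelley.

Now take $A=(1,a)^\top$ with $0<a<1$. Then

$$Py=\frac{ay_1-y_2}{1+a^2}\begin{pmatrix}a\\-1\end{pmatrix}.$$

There are two local minimax points, given by $y=\pm(1,-1)^\top$ and $x=\pm(1-a)/(1+a^2)$. Neither is global. When $a$ is small, $y_1$ enters $Py$ with a small weight although $A$ has condition number one. Our hard instances use such weights on many scales.

Condition (1.5) is weaker than optimality under single sign changes. For a symmetric matrix $Q$, no such change increases $y^\top Qy$ exactly when $y_i(Qy)_i\ge Q_{ii}$ for all $i$. Adding a large multiple of $I$ makes $Q$ positive definite and preserves that condition. However, it also makes $y_i(Qy)_i>0$ true at every vertex. Thus the usual convexification of a hard binary problem gives a trivial one.

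Section 2 settles existence. Section 3 gives a convexification that preserves hardness, and § 4 realizes it with sparse least squares data. Section 5 treats nonlinear residuals.

## 2. Existence of local minimax points

The following assumption holds throughout.

**Assumption 2.1.** The columns $c_1,\dots,c_r$ of $C$ are nonzero and mutually orthogonal, and $\delta>0$.

**Proposition 2.1.** *A pair $(x^*,y^*)$ is a local minimax point of (1.1) if and only if $x^*$ is a local minimizer of $f(\cdot,y^*)$ and*

$$y^*\in\{-\delta,\delta\}^r,\qquad y_i^*\,c_i^\top(Cy^*-F(x^*))>0,\quad i=1,\dots,r. \tag{2.1}$$

*Proof.* Up to a constant, $f(x^*,\cdot)$ is a sum of strictly convex quadratics in the separate variables $y_i$. The local maximizers of such a quadratic on an interval are the endpoints at which its derivative points strictly outward. Hence the first inequality in (1.3) is equivalent to (2.1).

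Suppose (2.1) holds. By continuity, $y_i^*\,\partial f/\partial y_i>0$ for all $i$ on a ball around $(x^*,y^*)$. Since $y_i^*(y_i-y_i^*)\le0$ on $\Omega$, the mean value theorem gives $f(x,y)\le f(x,y^*)$ at the feasible points of this ball. For small $\rho$, the maximum in (1.3) is therefore $f(x,y^*)$. The second inequality then says that $x^*$ is a local minimizer of $f(\cdot,y^*)$. $\square$

For $F(x)=Ax-b$, put

$$P=I-AA^\dagger,\qquad \omega=\min_i\|Pc_i\|^2.$$

**Theorem 2.2.** *Let $F(x)=Ax-b$. Then $(x,y)$ is a local minimax point if and only if $x$ minimizes $\|Ax-b-Cy\|$ and*

$$y\in\{-\delta,\delta\}^r,\qquad y_i\,c_i^\top P(b+Cy)>0,\quad i=1,\dots,r. \tag{2.2}$$

*Such a point exists if and only if $\omega>0$. In that case, start at a vertex $y^0$ of $\Omega$ with $y^0_ic_i^\top Pb\ge0$ for all $i$, and repeatedly change the sign of one component that violates (2.2). This method stops after at most $\|C\|_F^2/(4\omega)$ changes.*

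*Proof.* Local minimizers of $f(\cdot,y)$ are global, and they satisfy $Cy-F(x)=P(b+Cy)$. So (2.2) follows from Proposition 2.1. If $Pc_i=0$, its $i$th inequality cannot hold.

Let $\omega>0$ and $\Phi(y)=\|P(b+Cy)\|^2$. Changing the sign of a violating component increases $\Phi$ by

$$4\delta^2\|Pc_i\|^2-4y_ic_i^\top P(b+Cy)\ge4\delta^2\omega .$$

For every vertex $y$, the choice of $y^0$ gives

$$\Phi(y)-\Phi(y^0)=2b^\top PC(y-y^0)+\|PCy\|^2-\|PCy^0\|^2\le\|Cy\|^2=\delta^2\|C\|_F^2.$$

These two estimates prove the bound, and hence existence. $\square$

**Remark 2.1.**

(i) For fixed $C$ and $m>n$, we have $\omega>0$ for almost every $A$. Nonexistence is therefore exceptional for overdetermined linear problems.

(ii) For $C=I$, we have $\omega=1-h$, where $h=\max_i(AA^\dagger)_{ii}$ is the largest leverage score. The bound becomes $m/(4(1-h))$.

(iii) For rational data, the condition $\omega>0$ can be checked in polynomial time. Under this condition, finding a local minimax point is in PLS. Take $S$ to be one step of the method and $\mathrm{val}$ to be $\Phi$ with denominators cleared.

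## 3. Complexity for convex quadratic maximization over a box

In this section we allow a general positive definite matrix with entries written in binary.

**Theorem 3.1.** *The following problem is PLS-complete: given a symmetric positive definite matrix $Q\in\mathbb Z^{M\times M}$, find*

$$y\in\{-1,1\}^M\quad\text{with}\quad y_i(Qy)_i\ge0,\quad i=1,\dots,M. \tag{3.1}$$

*So is the problem of finding a local maximizer of $y^\top Qy$ on $[-1,1]^M$.*

The diagonal of $Q$ makes (3.1) insensitive to small forces on strongly coupled variables. We therefore first build a multilinear function that remains hard when each variable ignores forces below an inverse polynomial fraction of its strongest coupling. Each binary digit of $\mathrm{val}$ has its own weight level. An improved solution passes from light levels to heavy levels in short steps, and it is verified at each step.

Evaluating a circuit with geometrically decreasing weights is due to Krentel (1990). Cascades in which light gadgets trigger heavier ones appear in Vattani's (2011) lower bound on the number of $k$-means iterations.

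### 3.1 Certificates

Fix an instance of LocalOpt, and choose $d$ of polynomial size with $\mathrm{val}<2^d-1$. Define

$$X_t=\{u:\ \mathrm{val}(u)\ge t\ \text{ or $u$ is a solution}\}.$$

Let $\hat S(u)=u$ if $u$ is a solution, and $\hat S(u)=S(u)$ otherwise. Then $X_0$ contains all words, $X_{2^d-1}$ is the solution set, and

$$\hat S(X_t)\subseteq X_{t+1}. \tag{3.2}$$

We identify $t\in\{0,\dots,2^d-1\}$ with its $d$ binary digits, most significant first.

Take a circuit with gates of fan-in at most two that accepts $(t,u)$ exactly when $u\in X_{t+1}$. We encode it by a graph $(\mathcal V,\mathcal E)$, as in the standard reduction from satisfiability to independent set. Each input wire has a group of two vertices, one for each value. Each gate has a group with one vertex for each correct assignment to its wires. For the output gate we keep only assignments with output $1$. Two vertices are adjacent if they give different values to some wire.

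Each group is a clique. Let $q$ be the number of groups, and call an independent set of size $q$ a **certificate**. It contains one vertex from each group and describes the accepting computation on a pair $(t,u)$. We call $t$ its **address** and $u\in X_{t+1}$ its **word**.

We also need a **successor circuit**. Its inputs are $\beta\in\{0,1\}^d$ and vectors $o_1,o_3,\dots,o_{2d-1}\in\{0,1\}^{\mathcal V}$. It works as follows.

1. If $\beta=0$, it sets $u=0$. Otherwise it finds the position $k$ of the last $1$ in $\beta$, and reads the word $u$ of the certificate with indicator vector $o_{2k-1}$.
2. It outputs the indicator vector of the certificate with address $\beta$ and word $\hat S(u)$.

The output is arbitrary if either certificate does not exist. This circuit has polynomial size. We write it with NOR gates $g_1,\dots,g_D$ in topological order, with a distinct gate for each output. Let $g'_\ell,g''_\ell$ denote the inputs of $g_\ell$.

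### 3.2 A multilinear function

There are $J=2d+D$ **registers**. Register $j$ has a **lock** $\lambda_j$, cells $s_{jv}$ and outputs $o_{jv}$, for $v\in\mathcal V$. Together with the gate variables $g_\ell$, these form a vector $z\in[0,1]^N$.

Set $\beta_k=\lambda_{2k-1}$ for $k=1,\dots,d$. The successor circuit reads these locks and the outputs of registers $1,3,\dots,2d-1$. We denote its vector of output gates by $o_{J+1}$.

Register $j$ is assigned the address

$$t^{(j)}=\begin{cases}(\beta_1,\dots,\beta_{k-1},0,1,\dots,1),& j=2k-1,\ k\le d,\\ (\beta_1,\dots,\beta_k,1,\dots,1),& j=2k,\ k\le d,\\ (\beta_1,\dots,\beta_d),& j>2d.\end{cases} \tag{3.3}$$

This depends only on the locks of earlier registers. The **source** of register $j$ is $j^+=j+2$ if $j$ is even and $j<2d$, and $j^+=j+1$ otherwise.

To enforce the address, consider the two vertices in the input group of the $i$th digit of $t$. Put $\pi_{jv}=t^{(j)}_i$ for the vertex with value $0$, and $\pi_{jv}=1-t^{(j)}_i$ for the vertex with value $1$. For vertices outside these $d$ groups put $\pi_{jv}=0$. When the locks are binary, a certificate has address $t^{(j)}$ exactly when $\pi_{jv}=0$ on all its vertices.

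Let

$$\Lambda=8|\mathcal V|,\qquad \Gamma=10N\Lambda,\qquad \eta=\Gamma^{-5},\qquad w_j=\Gamma^{-j}.$$

Define $E(z)$ as the sum, over $j\le J$ and $\ell\le D$, of the terms

$$w_j\Big[\lambda_j\Big(\sum_v s_{jv}-q+\tfrac12\Big)-\Lambda\sum_{\{v,v'\}\in\mathcal E}s_{jv}s_{jv'}-\Lambda\sum_v\pi_{jv}s_{jv}\Big], \tag{3.4}$$

$$w_{j+1}\sum_v o_{jv}\big(\lambda_j+s_{jv}-\tfrac32\big), \tag{3.5}$$

$$w_{j+4}\sum_v s_{jv}\big(o_{j^+v}-\tfrac12\big), \tag{3.6}$$

$$w_{2d+\ell}\,g_\ell\big(\tfrac12-g'_\ell-g''_\ell\big). \tag{3.7}$$

Term (3.4) rewards a locked register for holding a certificate, and (3.5) displays its contents. Term (3.6) pulls a register weakly toward the output of its source. Term (3.7) evaluates a gate.

The **leading term** of $\lambda_j$ and of $s_{jv}$ is (3.4). That of $o_{jv}$, for $j\le J$, is (3.5), and that of $g_\ell$ is (3.7). Let $W_i$ be the weight in front of the leading term of $z_i$.

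Every other term containing $z_i$ has weight at most $W_i/\Gamma$, for the following reasons.

- A lock or cell of register $j$ occurs elsewhere only in terms of weight at most $w_{j+1}$.
- An output $o_{jv}$ occurs elsewhere only in (3.6) for register $j-1$ or $j-2$, and in (3.7) when $j\le2d-1$. These weights are at most $w_{j+2}$.
- A gate occurs elsewhere only in later gates and in (3.6) for register $J$.

The function $E$ is multilinear of degree two, and each product of two variables occurs in at most one term. Its coefficients $e_{il}=\partial_i\partial_lE$ therefore satisfy

$$|e_{il}|\le\Lambda\min(W_i,W_l),\qquad e_{il}=0\ \text{ if $z_i$ and $z_l$ are both locks}. \tag{3.8}$$

### 3.3 Stable points

Call $z\in[0,1]^N$ **stable** if every lock is $0$ or $1$ and, for all $i$,

$$\partial_iE(z)>\eta W_i\ \Rightarrow\ z_i=1,\qquad \partial_iE(z)<-\eta W_i\ \Rightarrow\ z_i=0. \tag{3.9}$$

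Write the derivative in $z_i$ of its leading term as $W_ih_i$. The other terms contribute at most $N\Lambda W_i/\Gamma=W_i/10$ in absolute value. Thus a stable point satisfies

$$h_i>\tfrac15\ \Rightarrow\ z_i=1,\qquad h_i<-\tfrac15\ \Rightarrow\ z_i=0. \tag{3.10}$$

**Lemma 3.2.** *At a stable point, each register $j$ has the following properties.*

*(i) If $\lambda_j=0$, then $o_j=0$.*

*(ii) If $\lambda_j=1$, then $s_j=o_j$ is the indicator vector of a certificate with address $t^{(j)}$.*

*(iii) If $o_{j^+}$ is the indicator vector of a certificate with address $t^{(j)}$, then $\lambda_j=1$.*

*Proof.* For the variable $o_{jv}$, the quantity $h_i$ is $\lambda_j+s_{jv}-3/2$. By (3.10), this proves (i). It also shows that $o_j=s_j$ whenever $\lambda_j=1$ and $s_j$ is binary. Put

$$a_v=\pi_{jv}+\sum_{v':\{v,v'\}\in\mathcal E}s_{jv'}\ge0.$$

(ii) For the variable $s_{jv}$, the quantity $h_i$ is $1-\Lambda a_v$. Hence

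$$s_{jv}>0\ \Rightarrow\ a_v<2/\Lambda,\qquad s_{jv}<1\ \Rightarrow\ a_v>0.$$

The first implication shows that $\mathcal I=\{v:s_{jv}=1\}$ is independent. It also shows that $\pi_{jv}=0$ whenever $s_{jv}>0$, because $\pi_{jv}$ is binary.

If $0<s_{jv}<1$, the second implication now gives a neighbor $v'$ with $s_{jv'}>0$. Then $s_{jv}\le a_{v'}<2/\Lambda$. Consequently $\sum_vs_{jv}\le|\mathcal I|+1/4$.

Since $\lambda_j=1$, (3.10) gives $\sum_vs_{jv}\ge q-7/10$. Therefore $|\mathcal I|>q-1$, and $\mathcal I$ is a certificate with address $t^{(j)}$. Every vertex outside $\mathcal I$ has a neighbor in $\mathcal I$, so it has $a_v\ge1$ and $s_{jv}=0$.

(iii) Let $\mathcal I$ now be the certificate indicated by $o_{j^+}$, and suppose $\lambda_j=0$. By (i) we have $o_j=0$, so the full derivative is exactly

$$\frac{\partial E}{\partial s_{jv}}=-\Lambda w_ja_v+w_{j+4}\big(o_{j^+v}-\tfrac12\big).$$

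Since $w_{j+4}/2>\eta w_j$, (3.9) gives $s_{jv}=0$ for $v\notin\mathcal I$. For $v\in\mathcal I$ we then have $a_v=0$, and (3.9) gives $s_{jv}=1$. The quantity $h_i$ for $\lambda_j$ is now $1/2$, which contradicts (3.10). $\square$

**Proposition 3.3.** *At every stable point, $o_{2d-1}$ is the indicator vector of a certificate whose word solves the instance of LocalOpt.*

*Proof.* Let $t$ be the integer with digits $\beta$. If $t>0$ and its last $1$ is in position $k$, then register $2k-1$ is locked and has address $t-1$. By Lemma 3.2(ii), it displays a certificate with a word $u\in X_t$. If $t=0$, then $u=0$ lies in $X_t$. It remains to prove that $t=2^d-1$.

All inputs of the successor circuit are binary by Lemma 3.2. Induction on $\ell$, using (3.7) and (3.10), shows that every gate has its correct Boolean value. By (3.2), $o_{J+1}$ therefore indicates a certificate with address $t$.

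Suppose $\beta$ contains a zero, and let $k$ now be the position of the last one. By (3.3), the registers

$$J,\ J-1,\ \dots,\ 2d+1,\qquad 2d,\ 2d-2,\ \dots,\ 2k,\qquad 2k-1$$

all have address $t$. The first has source $J+1$, and each of the others has its predecessor in this list as its source. Applying parts (iii) and (ii) of Lemma 3.2 along the list shows that they are all locked. In particular $\beta_k=\lambda_{2k-1}=1$, a contradiction. $\square$

### 3.4 Convexification

*Proof of Theorem 3.1.* We replace every variable except the locks by an average of polynomially many bits. Let $K_i=1$ if $z_i$ is a lock, and $K_i=\Gamma^{12}$ otherwise. For variables $\zeta_{ik}$, $1\le k\le K_i$, put $p_i=\sum_k\zeta_{ik}$ and $z_i=p_i/K_i$. Define

$$\tilde E(\zeta)=E(z)+\sum_i\frac{\eta W_i}{K_i}\Big(\tfrac12p_i^2-\sum_k\big(k-\tfrac12\big)\zeta_{ik}\Big).$$

The quadratic part of $\tilde E$ depends only on $z$. Its Hessian in $z$ has diagonal entries $\eta K_iW_i$ and off-diagonal entries $e_{il}$. By (3.8),

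$$\frac{|e_{il}|}{\sqrt{\eta K_iW_i}\sqrt{\eta K_lW_l}}\le\frac{\Lambda}{\eta\Gamma^6}=\frac1{10N}.$$

After diagonal scaling this Hessian is diagonally dominant, so $\tilde E$ is convex.

Suppose that $\zeta$ is binary and

$$(2\zeta_{ik}-1)\,\frac{\partial\tilde E}{\partial\zeta_{ik}}\ge0\quad\text{for all }i,k. \tag{3.11}$$

We claim that $z$ is stable. The locks are binary, and

$$K_i\frac{\partial\tilde E}{\partial\zeta_{ik}}=\partial_iE(z)+\eta W_i\big(p_i-k+\tfrac12\big).$$

If $\partial_iE>\eta W_i$ and $p_i<K_i$, this derivative is positive for $k=1,\dots,p_i+1$. Then (3.11) forces at least $p_i+1$ bits to equal $1$, which is impossible. If $\partial_iE<-\eta W_i$ and $p_i>0$, the derivative is negative for $k\ge p_i$. Then at most $p_i-1$ bits equal $1$, which is also impossible. This proves the claim.

Substitute $y=2\zeta-\mathbf 1$ and clear denominators. Condition (3.11) becomes $y_i(Q_0y+c)_i\ge0$ for all $i$, with $Q_0$ positive semidefinite and $Q_0,c$ integral. Set

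$$Q=\begin{pmatrix}4\|c\|^2+1&2c^\top\\2c&2Q_0+I\end{pmatrix}.$$

Since $2Q_0+I\succeq I$, a Schur complement shows that $Q$ is positive definite. If $(y_0,y)$ solves (3.1), so does its negative, and we may assume $y_0=1$. Then $2y_i(Q_0y+c)_i+1\ge0$, and integrality gives (3.11). Proposition 3.3 now yields a solution of LocalOpt.

All dimensions and bit lengths are polynomial, so (3.1) is PLS-hard. The local maximizers of $y^\top Qy$ on the box are exactly the vertices at which every inequality in (3.1) is strict. Finding one is therefore PLS-hard too. Both problems are in PLS, because changing the sign of a component with $y_i(Qy)_i\le0$ strictly increases $y^\top Qy$. $\square$

## 4. Complexity for problem (1.1): linear least squares problems

Theorem 3.1 relies on large numbers. If the integer entries of $Q$ are polynomially bounded, polynomially many sign changes solve (3.1). Least squares problems behave differently, because eliminating $x$ can generate all the required scales.

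**Theorem 4.1.** *For $F(x)=Ax-b$ and rational data satisfying Assumption 2.1 and $\omega>0$, finding a local minimax point of (1.1) is PLS-complete. It remains PLS-complete under all the following restrictions at once:*

*(i) $C=I$, $b=0$ and $\delta=1$;*

*(ii) $A$ has entries in $\{0,1,-1\}$, with at most $6$ nonzeros in each row and $12$ in each column;*

*(iii) $A$ has full column rank, and its condition number is bounded by an absolute constant.*

Membership in PLS is Remark 2.1(iii). For hardness we start from an instance $Q$ of (3.1) and construct an instance of (1.5). The auxiliary notation of § 3 is no longer needed. For a matrix, $\|\cdot\|_\infty$ denotes the largest absolute row sum.

### 4.1 A linear network

Round a large multiple of the Cholesky factor of $Q$. In polynomial time this gives $U\in\mathbb Z^{M\times M}$ and an integer $\mu\ge1$ with

$$\|\mu^{-2}UU^\top-Q\|_\infty\le\tfrac14. \tag{4.1}$$

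No row of $U$ is zero, since $Q_{ii}\ge1$.

By repeated doubling, the map $s\mapsto Us$ is computed by a polynomial-size network of copies, negations and additions. This way of removing large coefficients is classical; see Itai (1978). After inserting copies, we may assume the following.

- The network is layered, and each noninput node has one or two distinct predecessors in the preceding layer.
- Each node has at most two successors.
- The last layer consists of the $M$ output nodes, which are distinct from the inputs.

Let $Z$ be the number of noninput nodes. Choose $L_0$ of polynomial size so that $\theta=4^{-L_0}$ satisfies

$$2Z\theta\le\tfrac1{10},\qquad \theta\,\|U\|_\infty\|U^\top\|_\infty\le\tfrac14. \tag{4.2}$$

Insert $L_0$ layers of $M$ plain copies directly after the inputs. Then divide by $4$ at every noninput node. The node values now satisfy

$$4t_g=\sum_{g'}B_{gg'}t_{g'}\qquad(g\text{ not an input}). \tag{4.3}$$

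Here $B$ is the signed adjacency matrix. It has at most two entries $\pm1$ in each row and column, so $\|B\|\le2$.

Write $t_g=T_g^\top s$, where $s\in\mathbb R^M$ is the input. For $0\le\ell\le L_0$, layer $\ell$ carries $4^{-\ell}s$. Each of the $Z$ later nodes has $\|T_g\|_1\le\theta$. The last layer, numbered $L$, carries $4^{-L}Us$.

### 4.2 A sparse matrix

We want the least squares residual to carry these node values. Since $C=I$, every row is perturbed, including the rows that only perform arithmetic. The following blocks make their perturbations cancel. Let

$$u=(3,3,1,\dots,1)^\top\in\mathbb R^{20},\qquad v=(1,-1,0,\dots,0)^\top\in\mathbb R^{20}.$$

Then $u^\top v=0$, $\|u\|^2=36$ and $\|v\|^2=2$.

Define a matrix $A_0$ with one row for each output node and a block of $20$ rows for each other node. Call these other nodes **inner**. For an inner node, let $a_g$ equal $v$ on its block and zero elsewhere. For an output node, let $a_g$ be twice the unit vector of its row. The columns of $A_0$ are of two kinds.

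1. Each block has the $18$ columns $e_1+e_2-e_3-\cdots-e_8$ and $e_k-e_{k+1}$, $3\le k\le19$, where the $e_k$ are the unit vectors of the block. They form a basis of $\{u,v\}^\perp$.
2. Each noninput node has the column $4a_g-\sum_{g'}B_{gg'}a_{g'}$.

It follows that $\ker A_0^\top$ consists of the vectors $R$ with

$$R_g=\sigma_gu+t_gv\quad(g\text{ inner}),\qquad R_g=t_g\quad(g\text{ output}), \tag{4.4}$$

where $t_g=T_g^\top s$, and both $s$ and the scalars $\sigma_g$ are arbitrary. No coordinate vanishes identically on this subspace, because $u$ has no zero entry and $U$ has no zero row. Hence $\omega>0$ for $A_0$ and $C=I$.

The two kinds of columns span orthogonal subspaces. Those of the first kind form disjoint copies of one fixed matrix of full column rank. The vectors $a_g$ are mutually orthogonal with norms $\sqrt2$ or $2$, and the singular values of $4I-B$ lie in $[2,6]$. So the matrix of columns of the second kind has singular values in $[2\sqrt2,12]$. Thus $A_0$ has full column rank, and its singular values lie between two positive absolute constants.

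**Proposition 4.2.** *Let $P_0$ be the orthogonal projector onto $\ker A_0^\top$, and let $y$ satisfy (1.5) with $P=P_0$. Then the restriction $\bar y$ of $y$ to the output rows satisfies (3.1).*

*Proof.* Write $R=P_0y$ in the form (4.4), and let $y_g$ be the part of $y$ at node $g$. The vector $y-R$ is orthogonal to $\ker A_0^\top$. Varying $\sigma_g$ and $s$ in (4.4) gives

$$36\sigma_g=u^\top y_g,\qquad Hs=\sum_{g\text{ inner}}T_g\,(v^\top y_g)+\sum_{g\text{ output}}T_g\,y_g, \tag{4.5}$$

where

$$H=2\sum_{g\text{ inner}}T_gT_g^\top+\sum_{g\text{ output}}T_gT_g^\top .$$

Layers $0,\dots,L_0$ contribute $\kappa I$ to $H$, with $\kappa=2\sum_{\ell=0}^{L_0}16^{-\ell}\ge2$. Hence

$$\|H-\kappa I\|_\infty\le2Z\theta^2\le\theta/10. \tag{4.6}$$

The last $18$ entries of an inner block $R_g$ equal $\sigma_g$. By (1.5), $\sigma_g\ne0$ and the last $18$ entries of $y_g$ equal $\operatorname{sgn}\sigma_g$. The first two entries of $R_g$ sum to $6\sigma_g$, so at least one of the first two entries of $y_g$ also equals $\operatorname{sgn}\sigma_g$. The first equation in (4.5) now gives $|\sigma_g|\ge1/2$.

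Since $|v^\top y_g|\le2$, the second equation gives

$$\|Hs\|_\infty\le2\sum_{\ell\ge0}4^{-\ell}+2Z\theta\le\tfrac83+\tfrac1{10}.$$

Together with (4.6), this yields, for every inner node,

$$|t_g|\le\|s\|_\infty\le\frac{8/3+1/10}{2-1/10}<\frac32\le3|\sigma_g|.$$

The entries $3\sigma_g+t_g$ and $3\sigma_g-t_g$ therefore have the same sign. Thus $v^\top y_g=0$ for every inner node.

Equation (4.5) reduces to $Hs=4^{-L}U^\top\bar y$. The output part of $R$ is then a positive multiple of $\tilde Q\bar y$, where

$$\tilde Q=\mu^{-2}U(\kappa H^{-1})U^\top .$$

By (4.6) and the Neumann series, $\|\kappa H^{-1}-I\|_\infty\le\theta$. So (4.1) and (4.2) give $\|\tilde Q-Q\|_\infty\le1/2$. Condition (1.5) gives $\bar y_i(\tilde Q\bar y)_i>0$, and hence $\bar y_i(Q\bar y)_i>-1/2$. The last quantity is an integer, so it is nonnegative. $\square$

### 4.3 Reduction to entries $0,\pm1$

*Proof of Theorem 4.1.* The entries of $A_0$ are integers of absolute value at most $8$. Each row has at most four nonzeros, and each column has $\ell_1$ norm at most $12$.

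Replace every row by a group of eight rows. An entry $a$ becomes a column of eight entries, of which $|a|$ equal $\operatorname{sgn}a$ and the rest are zero. Call the result $A_1$. Let $A_2$ contain the seven consecutive-difference columns of each group, and put $A=[A_1,\ A_2]$. This matrix satisfies (ii), so $\|A\|\le\sqrt{72}$.

To bound its least singular value, let $w=A_1\xi+A_2\xi'$. Summing $w$ within each group gives $A_0\xi$, so $\|\xi\|=O(\|w\|)$. It follows that $\|A_2\xi'\|=O(\|w\|)$. Since $A_2$ consists of disjoint copies of a fixed matrix of full column rank, $\|\xi'\|=O(\|w\|)$. All constants are absolute, which proves (iii).

Finally,

$$\ker A^\top=\{R\otimes\mathbf 1_8:\ R\in\ker A_0^\top\}.$$

No coordinate vanishes identically on this subspace, so $\omega>0$. A solution of (1.5) for $A$ has the signs of a vector in $\ker A^\top$, and so has the form $y\otimes\mathbf 1_8$. Since $P(y\otimes\mathbf 1_8)=(P_0y)\otimes\mathbf 1_8$, Proposition 4.2 applies to $y$. Every local minimax point therefore gives a solution of (3.1) in polynomial time, and Theorem 3.1 completes the proof. $\square$

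**Remark 4.1.**

(i) In these instances $(0,y)$ is a global minimax point for every sign vector $y$, and $(0,0)$ satisfies (1.4) with $\epsilon=0$. Of the three solution concepts in Subsection 1.1, only the local minimax point is hard to find.

(ii) For rational data with $\omega>0$, the number $\log(1/\omega)$ is bounded by a polynomial in the input length. Theorem 2.2 gives a running time polynomial in the input length and $1/(1-h)$ when $C=I$. By Theorem 4.1, no algorithm can replace $1/(1-h)$ by its logarithm unless $\mathrm{PLS}=\mathrm{FP}$.

(iii) Theorem 4.1 concerns exact local minimax points. Its instances have leverage scores extremely close to one, and it does not assert hardness for any approximate notion of local minimax point.

## 5. Complexity for the first order conditions: nonlinear least squares problems

For nonlinear $F$, the evaluation bound of Chen and Kelley does not extend to the conditions (1.4). We use Theorem 6.1 of Bernasconi et al. (2026), stated here for deterministic algorithms.

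> There is a constant $a_0>0$ with the following property. Let $\gamma=r^{-a_0}$, and consider functions $g:[0,1]^r\times[0,1]^r\to[-1,1]$ such that $g$ and $\nabla g$ are $1$-Lipschitz. In the worst case, $2^{r^{\Omega(1)}}$ queries to $g$ and $\nabla g$ are needed to find $(p,q)$ with
> $$-\partial_{p_i}g(p,q)\,(t-p_i)\le\gamma,\qquad \partial_{q_i}g(p,q)\,(t-q_i)\le\gamma\qquad\text{for all } i \text{ and } t\in[0,1]. \tag{5.1}$$

**Theorem 5.1.** *There are absolute constants $a,L>0$ with the following property. Let $n=2r$, $m=2r+1$, $C=[I_r,\ 0]^\top$ and $\delta=1$. Consider the maps $F$ for which $\|F(0)\|\le L$, $\|F'\|\le L$, and both $F'$ and $F'^\top F$ are $L$-Lipschitz. Every deterministic algorithm that finds an $r^{-a}$ stationary point of (1.1) for all such maps needs $2^{r^{\Omega(1)}}$ evaluations of $F$ and $F'$ in the worst case.*

*Proof.* Given $g$, put

$$\epsilon=\gamma^4/64,\qquad \chi(t)=\tfrac12+\tfrac1\pi\arctan(t/\gamma).$$

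For $x=(\xi,u)\in\mathbb R^r\times\mathbb R^r$, apply $\chi$ componentwise and define

$$G(x)=\gamma^2g(\chi(\xi),\chi(u)),\qquad F(x)=\big(u,\ \sqrt{2\epsilon}\,\xi,\ \sqrt{3+2G(x)}\big).$$

We have $|\chi'|\le1/(\pi\gamma)$ and $|\chi''|\le1/(\pi\gamma^2)$. Hence $|G|\le1$, $\|\nabla G\|\le1$, and $\nabla G$ is $1$-Lipschitz. So $F$ belongs to the stated class for an absolute constant $L$. Evaluating $F$ and $F'$ takes one evaluation of $g$ and $\nabla g$.

The function $\nu=\gamma^2\chi'$ satisfies $0<\nu\le1/3$, and $\nu(t)\ge\gamma^3/16$ for $|t|\le2$. Also, $\chi(t)\le\gamma$ for $t\le-1/2$, and $\chi(t)\ge1-\gamma$ for $t\ge1/2$.

Let $(x,y)$ be an $\epsilon$ stationary point, and set $(p,q)=(\chi(\xi),\chi(u))$. The first condition in (1.4) gives

$$|2\epsilon\xi_i+\nu(\xi_i)\partial_{p_i}g|\le\epsilon,\qquad |u_i-y_i+\nu(u_i)\partial_{q_i}g|\le\epsilon. \tag{5.2}$$

We verify (5.1). It is immediate for a partial derivative of absolute value at most $\gamma$. We treat derivatives greater than $\gamma$; those less than $-\gamma$ are symmetric.

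Suppose $\partial_{p_i}g>\gamma$. The first expression in (5.2) exceeds $3\epsilon$ if $|\xi_i|\le1/2$, and exceeds $\epsilon$ if $\xi_i>1/2$. Hence $\xi_i<-1/2$ and $p_i\le\gamma$. Since $|\partial_{p_i}g|\le1$, the first inequality in (5.1) holds.

Suppose $\partial_{q_i}g>\gamma$. By (5.2), $|u_i-y_i|\le1/3+\epsilon$, so $|u_i|\le2$. Using (5.2) again gives $y_i-u_i>3\epsilon$. The projection condition in (1.4) then implies

$$\min(y_i-u_i,\ 1-y_i)\le\epsilon.$$

Thus $y_i\ge1-\epsilon$ and $u_i\ge2/3-2\epsilon>1/2$. Hence $q_i\ge1-\gamma$, and the second inequality in (5.1) holds.

Taking $a=4a_0+6$ gives $r^{-a}\le\epsilon$ for $r\ge2$, and the cited lower bound applies. $\square$

## 6. Conclusion

Formula (1.2) makes global minimax points of robust linear least squares problems tractable when $C$ has nonzero orthogonal columns. Unless $\mathrm{PLS}=\mathrm{FP}$, this tractability does not extend to exact local minimax points. They exist for almost all overdetermined linear problems, but finding one is PLS-complete even with zero residual, $C=I$ and a sparse, well-conditioned matrix with entries $0,\pm1$. For $C=I$, keeping the leverage scores an inverse polynomial distance below one restores a polynomial bound. For smooth nonlinear residuals, deterministic methods need superpolynomially many evaluations to satisfy the usual first order conditions to inverse polynomial accuracy. These results give a computational reason for Chen and Kelley's choice to define criticality through the value function.
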